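# A Short Proof of the Regret Bound for In-context vs. In-weight Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan, Chen, György and Schuurmans explain the emergence and transience of in-context learning with a model in which a learned gate mixes an in-weight and an in-context predictor. Their main guarantee bounds the regret of this model against the best in-weight predictor by the regret of the gate plus the regret of the in-weight learner. Their proof computes the optimal gate and partitions the examples according to its value. We show that neither step is needed: the bound is the convexity inequality for the loss, written as a comparison with the gate that always predicts in-weight and summed over the rounds. The same inequality gives their extension to gated comparators. Since the argument never examines the optimal gate, the main bound holds for every class of gates that contains the constant one.

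## 1 Introduction

A language model can answer a query from examples in its prompt, which is called in-context learning (ICL; Brown et al., 2020), or from what it stored during training, which is called in-weight learning (IWL). Which of the two a transformer uses depends on the training distribution (S. Chan et al., 2022), and ICL can fade as training continues (Singh et al., 2023).

B. Chan et al. (2025), henceforth CCGS, describe this competition through a gate that weights an in-weight (IW) predictor against an in-context (IC) predictor. They first compare the test errors of the two predictors, and then show that the choice between them can be learned online. None of their results is labelled a theorem. We take the main one to be their guarantee for the complete model, the regret bound of their Proposition 2, together with its extension in their Proposition 5. Their error estimates for the individual predictors play no part in either proof, and we do not revisit them.

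**Contributions.** We prove the regret bound by summing a single inequality (Proposition 1). The proof cites no other result, and it dispenses with the three-term decomposition, the formula for the optimal gate and the partition of the examples used by CCGS. The extension follows from the same inequality (Proposition 2), although there the saving is only in bookkeeping. As by-products, the gate need not be tabular, and the cost of competing with the best IW predictor need not grow with the number of distinct contexts (Corollary 1).

**Additional related work.** The technique is standard in online learning, and we claim only the observation that it suffices here. Bounding the loss of a mixture by the mixture of the losses is a basic step in prediction with expert advice (Cesa-Bianchi and Lugosi, 2006). Comparing a combined learner first with a running base learner, and only then with a fixed predictor, is the usual split into meta regret and black-box regret (Daniely et al., 2015; Jun et al., 2017, Section 2). The closest instance is that of Sani et al. (2014), who mix two online algorithms through one scalar weight. The idea of favoring a baseline, which we use in Corollary 1, appears there and in Even-Dar et al. (2008).

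More recently, Gibson et al. (2026) study the competition between memorizing and generalizing circuits through training dynamics, and Kim et al. (2026) bound the regret of selecting among fixed prompts and adapters. Both concern different models. The only earlier proof we know of the bound considered here is that of CCGS.

## 2 Theoretical analysis

We recall the model, state the bound and compare the two arguments. All proofs are in Appendix A.

### 2.1 Setting

Let $\mathcal X$ be the input space and $\Delta_C$ the probability simplex on $C$ classes. An example $\tilde x\in\tilde{\mathcal X}=(\mathcal X\times\Delta_C)^L\times\mathcal X$ consists of $L$ labelled context inputs followed by a query. The training sequence $(\tilde x_t,y_t)_{t=1}^N$ is arbitrary.

**Predictors.** The IW predictor $g(\tilde x;w)$ and the IC predictor $h(\tilde x;u)$ take values in $\Delta_C$. In CCGS, $g$ is a table indexed by the query, and $h$ outputs $\epsilon(1,\dots,1)+(1-C\epsilon)\bar y$, where $\bar y$ is a weighted average of the context labels. Our bounds use neither form.

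**Gated model.** A gate is a map $\alpha:\tilde{\mathcal X}\to[0,1]$, and the model predicts

$$
f(\tilde x;w,u,\alpha)=\alpha(\tilde x)\,g(\tilde x;w)+(1-\alpha(\tilde x))\,h(\tilde x;u).
$$

We write $\mathbf 1$ and $\mathbf 0$ for the constant gates that always select $g$ and $h$, respectively. Fix a class of gates $\Gamma$ containing $\mathbf 1$. In CCGS, $\Gamma$ is the class of all gates.

**Loss.** The loss in round $t$ is $\ell_t(\cdot)=\ell(\cdot,y_t)$, and it is convex. CCGS state convexity just after their Proposition 2 and use it in the first step of their proof. It cannot be dropped (Appendix A.3). They also take $\ell\in[0,1]$, whereas our two propositions need only that the losses appearing in them are finite. This covers the cross-entropy loss with positive predictions.

### 2.2 Learning the gate

Training follows the procedure below, in which $g_t$, $h_t$ and $f_t$ denote the predictions made in round $t$.

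> **Algorithm 1** (the bi-level update of CCGS). Given online learners $\mathcal A_g,\mathcal A_h,\mathcal A_\alpha$, for $t=1,\dots,N$:
>
> 1. Compute $g_t=g(\tilde x_t;w_t)$ and $h_t=h(\tilde x_t;u_t)$.
> 2. Predict $f_t=\alpha_t(\tilde x_t)g_t+(1-\alpha_t(\tilde x_t))h_t$ and receive $y_t$.
> 3. Let $\mathcal A_g$ and $\mathcal A_h$ choose $w_{t+1}$ and $u_{t+1}$ from the losses of their own predictors.
> 4. Let $\mathcal A_\alpha$ choose $\alpha_{t+1}$ from the linear losses $m_1,\dots,m_t$, where
> $$m_t(\alpha)=\alpha(\tilde x_t)\big(\ell_t(g_t)-\ell_t(h_t)\big).$$

Denote the regret of $\mathcal A_\alpha$ against a particular gate $\beta$ by

$$
R_N(\beta)=\sum_{t=1}^N\big(m_t(\alpha_t)-m_t(\beta)\big).
$$

With $w^*$ the best IW parameter in hindsight, the regrets of the two learners are

$$
\mathrm{Regret}_N(\mathcal A_\alpha)=\sup_{\beta\in\Gamma}R_N(\beta),
\qquad
\mathrm{Regret}_N(\mathcal A_g)=\sum_{t=1}^N\big(\ell_t(g_t)-\ell_t(g(\tilde x_t;w^*))\big).
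$$

When $\Gamma$ contains all gates, the supremum is attained at a minimizer $\alpha^*$ of $\sum_t m_t$. These are then exactly the quantities of CCGS, and the following is their Proposition 2.

**Proposition 1.** *For every training sequence and any three learners, the predictions of Algorithm 1 obey*

$$
\sum_{t=1}^N\ell_t(f_t)-\sum_{t=1}^N\ell_t(g(\tilde x_t;w^*))
\le \mathrm{Regret}_N(\mathcal A_\alpha)+\mathrm{Regret}_N(\mathcal A_g).
$$

In particular, if both regrets are $o(N)$, the average loss of the model exceeds that of the best IW predictor by at most $o(1)$.

After applying convexity, CCGS insert $\alpha^*$ and split the result into three sums. They then express $\alpha^*(\tilde x)$ through the sign of the cumulative loss difference on $\tilde x$, partition the examples by this sign, replace $h_t$ by $g_t$ on one part, and merge the parts again. All that these steps establish is that $\alpha^*$ does at least as well as $\mathbf 1$, which holds because $\alpha^*$ is a minimizer. We compare with $\mathbf 1$ from the start: in every round, the excess loss of $f_t$ over $g_t$ is at most the excess linear loss of $\alpha_t$ over $\mathbf 1$.

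The sign formula requires that the gate can be chosen separately on each example. For continuous inputs, CCGS (Appendix A.1) suggest a parametric class rich enough to separate the region where IC prediction is better from the region where IW prediction is better. Proposition 1 needs no such richness, only the constant gate $\mathbf 1$.

## 3 Conclusion

The regret bound for the gated model rests on two facts: the loss is convex, and the gate is allowed to ignore the context. It is therefore independent of the architecture of either predictor and of the data distribution. Those features matter for the separate question of which predictor is more accurate on a given example, and hence whether ICL appears or fades.

## A Proofs and further results

*Proof of Proposition 1.* By convexity of $\ell_t$,

$$
\ell_t(f_t)-\ell_t(g_t)\le\big(\alpha_t(\tilde x_t)-1\big)\big(\ell_t(g_t)-\ell_t(h_t)\big)=m_t(\alpha_t)-m_t(\mathbf 1). \tag{1}
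$$

Sum over $t$. The right side becomes $R_N(\mathbf 1)$, which is at most $\mathrm{Regret}_N(\mathcal A_\alpha)$ because $\mathbf 1\in\Gamma$. Now add $\mathrm{Regret}_N(\mathcal A_g)$ to both sides. ∎

### A.1 Extension to gated comparators

The comparator may also predict in-weight on some examples and in-context on the others.

**Proposition 2.** *Fix any parameters $w,u$ and any gate $\beta$ with values in $\{0,1\}$. Let $I=\{t\le N:\beta(\tilde x_t)=1\}$, let $J$ be the set of remaining rounds, and put*

$$
\mathrm{Regret}_I(\mathcal A_g)=\sum_{t\in I}\big(\ell_t(g_t)-\ell_t(g(\tilde x_t;w))\big),
\qquad
\mathrm{Regret}_J(\mathcal A_h)=\sum_{t\in J}\big(\ell_t(h_t)-\ell_t(h(\tilde x_t;u))\big).
$$

*Then*

$$
\sum_{t=1}^N\ell_t(f_t)-\sum_{t=1}^N\ell_t(f(\tilde x_t;w,u,\beta))
\le R_N(\beta)+\mathrm{Regret}_I(\mathcal A_g)+\mathrm{Regret}_J(\mathcal A_h).
$$

*Proof.* Adding $\ell_t(g_t)-\ell_t(h_t)=m_t(\mathbf 1)-m_t(\mathbf 0)$ to (1) gives

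$$
\ell_t(f_t)-\ell_t(h_t)\le m_t(\alpha_t)-m_t(\mathbf 0). \tag{2}
$$

Sum (1) over $I$ and (2) over $J$. The right sides total $R_N(\beta)$. Now add $\mathrm{Regret}_I(\mathcal A_g)+\mathrm{Regret}_J(\mathcal A_h)$ to both sides. ∎

Proposition 5 of CCGS is the case in which $w,u$ are the best parameters in hindsight and $\beta$ is the indicator of their set $\mathcal X_{IWL}$ of in-weight examples. Their proof identifies the gate of the comparator with this indicator, and it identifies $\mathrm{Regret}_{N_{IWL}}$ and $\mathrm{Regret}_{N_{ICL}}$ with the two restricted sums above. Their gate term is then $R_N(\beta)$, which is also at most the regret against the best of all gates.

As in CCGS, the last two terms are regrets on subsequences. Making them small is a different requirement from having small regret on the whole sequence (see, e.g., Blum and Lykouris, 2019).

### A.2 An explicit rate for the gate

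CCGS bound the regret of the gate by $O(\sqrt{KN})$, where $K$ counts the distinct examples, contexts included. This is linear in $N$ if no example repeats. The proof of Proposition 1 uses only $R_N(\mathbf 1)$, which can be much smaller.

**Corollary 1.** *Suppose $\ell\in[0,1]$, and let $\eta>0$. Start from $\alpha_1=\mathbf 1$, and in round $t$ change only the entry at $\tilde x_t$, setting it to the projection of $\alpha_t(\tilde x_t)-\eta(\ell_t(g_t)-\ell_t(h_t))$ onto $[0,1]$. If a $\{0,1\}$-valued gate $\beta$ vanishes on $s$ of the distinct training examples, then*

$$
R_N(\beta)\le\frac{s}{2\eta}+\frac{\eta N}{2}.
$$

*In particular, with $\eta=1/\sqrt N$,*

$$
\sum_{t=1}^N\ell_t(f_t)-\sum_{t=1}^N\ell_t(g(\tilde x_t;w^*))\le\frac{\sqrt N}{2}+\mathrm{Regret}_N(\mathcal A_g).
$$

*Proof.* We use the gradient descent argument of Zinkevich (2003). Let $\Phi_t=\sum_{\tilde x}(\alpha_t(\tilde x)-\beta(\tilde x))^2$, where the sum runs over the distinct training examples, so that $\Phi_1=s$. Projection does not increase the distance to $\beta(\tilde x_t)$, and $|\ell_t(g_t)-\ell_t(h_t)|\le1$. Hence

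$$
\Phi_{t+1}\le\Phi_t-2\eta\big(m_t(\alpha_t)-m_t(\beta)\big)+\eta^2.
$$

Summing over $t$ and using $\Phi_{N+1}\ge0$ gives the first claim. The second is Proposition 2 with $w=w^*$ and $\beta=\mathbf 1$, for which $s=0$. ∎

Since $s\le K$, the larger step $\eta=\sqrt{K/N}$ recovers the rate $\sqrt{KN}$ against all such gates at once.

### A.3 Necessity of the hypotheses

We have made explicit two hypotheses that CCGS use inside their proofs. The following examples show that neither can be removed.

Take $L=1$, $C=2$, $\epsilon=1/4$ and a single example with context label $e_2$, so that $h\equiv(1/4,3/4)$. Let $g_t=(3/4,1/4)$. We prescribe the iterates for at most two rounds, which is compatible with every learner having sublinear regret.

**Convexity in Proposition 1.** Let $N=1$, $y_1=e_1$ and $\alpha_1\equiv1/4$, and use the 0–1 loss $\ell(p,y)=\mathbb I\{\langle p,y\rangle\le1/2\}$. Then $f_1=(3/8,5/8)$ and $h_1$ have loss $1$, while $g_1$ has loss $0$. The left side of the bound is $1$, and the right side is $3/4$.

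**The values of $\beta$ in Proposition 2.** Let $N=2$, $y_1=e_1$, $y_2=e_2$ and $\alpha_1=\alpha_2=\mathbf 1$, and use $\ell(p,y)=\frac12\|p-y\|_2^2$. Choose $w$ with $g(\cdot;w)=(3/4,1/4)$, and let $\beta\equiv1/2$. This comparator predicts $(1/2,1/2)$, which is optimal in hindsight, and has total loss $1/2$. Each of the sequences $f_t$, $g_t$ and $h_t$ has total loss $5/8$. The left side of the bound is therefore $1/8$, while all three terms on the right vanish however the rounds are divided between $I$ and $J$.
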